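# Adaptive Learning of a Hidden Hypergraph with Few Large Edges: Where the Information Bound Stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'yachkov, Vorobyev, Polyanskii and Shchukin showed that, for fixed $s$ and $\ell$, a hidden hypergraph with $t$ vertices and at most $s$ edges of size at most $\ell$ can be learned with $s\ell\log_2t\,(1+o(1))$ adaptive edge-detecting queries. We ask how small $t$ may be before this becomes impossible. Let $s\ge3$, $\ell\ge s^3$, $t\ge2s\ell$ and $\ell\to\infty$, and put $L=\ell\log_2t$, $M=(\ell/(s-1))^{s-1}$. Up to $o(M)$, the optimal worst-case number of queries of a deterministic algorithm lies between $\max\{sL,M+L\}$ and $\max\{sL,M+2L\}$. For $L\le M/(s-2)$ it equals
$$\max\{sL,\ M+L+Mh^{-1}(L/M)\}+O(L/s)+o(M),$$
where $h$ is the binary entropy. The information bound $sL$ is therefore attainable up to a critical ratio $M/L$ that lies in $[s-2,s-1]$ and equals $s-1-(1+o(1))/\log_2s$ as $s\to\infty$.

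## 1 Introduction

We begin with notation. A *hypergraph* $H=(V,E)$ consists of a vertex set $V$ and a family $E$ of nonempty subsets of $V$, its *edges*. A vertex is *active* if it lies in an edge, and a set is *independent* if it contains no edge. We write $h$ for the binary entropy function, $h^{-1}$ for its inverse with values in $[0,1/2]$, and $\operatorname{Ent}$ for Shannon entropy in bits.

### 1.1 Statement of the problem

Let $\mathcal F(t,s,\ell)$ be the family of hypergraphs on a fixed $t$-set $V$ with at most $s$ edges, each of size at most $\ell$. A *query* $S\subseteq V$ is *negative* if it is independent in the hidden hypergraph, and *positive* otherwise. Queries reveal only minimal edges, so we assume that no edge of a member of the family contains another. Let $N^a(t,s,\ell)$ be the least worst-case number of queries of a deterministic adaptive algorithm that identifies every member.

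For fixed $s,\ell$ and $t\to\infty$, the information bound $s\ell\log_2t$ is asymptotically attained [1]. We study how far this extends when $\ell$ grows with $t$. Throughout,
$$s\ge3,\qquad \ell\ge s^3,\qquad t\ge2s\ell, \tag{1}$$
$$m=s-1,\qquad a=\ell/m,\qquad M=a^m,\qquad L=\ell\log_2t,\qquad z=\lceil\sqrt\ell\,\rceil .$$
Unless stated otherwise, $o(\cdot)$ refers to $\ell\to\infty$, uniformly in $s$ and $t$. Constants in $O(\cdot)$ are absolute, and $\ell$ is assumed large. We often use that $m\le\ell^{1/3}$, $a\ge\ell^{2/3}$ and $M\ge\ell^2/4$.

Sect. 2 reviews earlier bounds and introduces covers. Sect. 3 states and proves the lower bound and then the upper bound.

## 2 Previous Results

The algorithm of [1] (see also [2]) spends about $\log_2t$ queries on each active vertex. It also performs exhaustive searches whose cost depends only on $s$ and $\ell$. For graphs, $O(s\log t)$ queries always suffice [5]. For larger edges some additional cost is unavoidable: Angluin and Chen [4] proved a lower bound of order $(2s/\ell)^{\ell/2}$ for $s\gg\ell$.

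The closest work is that of Abasi, Bshouty and Mazzawi [3]. They take $s-1$ disjoint edges and hide a last edge that misses one vertex of each. Under (1), this and counting give
$$N^a(t,s,\ell)\ge\max\{sL,M\}-o(M).$$
Their upper bounds for $\ell>s$ are $O(\ell^{s-1}+s\ell\log t)$ and estimates based on cover-free codes. They point out that a gap exponential in $s$ remains, and ask to close it. We know of no later improvement in this range.

These estimates do not locate the point where the information bound fails. For that one needs the leading constant of the additional cost. One also needs to know whether the same queries can both locate vertices and exclude a last edge.

### 2.1 Covers

**Definition 1.** A family of independent sets of a hypergraph *covers* a set $I$ if one of its members contains $I$. It is a *$b$-cover* if it covers every independent set of size at most $b$.

If we query an $\ell$-cover of the known edges, then either some answer is positive or no unknown edge exists. Covers are obtained by exhaustive search in [1], and also from cover-free codes in [3]. For graphs they correspond to clique covers of the complement; see [6]. Our proofs start from the example of [3] and the vertex search of [1]. We also use the familiar device of labelling vertices by words of small weight to make positive answers rare (cf. [7]).

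## 3 New Results

For $L\le M$ put
$$\pi=h^{-1}(L/M),\qquad P=\pi M .$$
Since $h(\pi)\ge2\pi$, we have $P\le L/2$.

**Theorem 1.** *Assume* (1).

(a) $N^a(t,s,\ell)\ge\max\{sL,\ M+L\}-o(M)$.

(b) *If $L\le M/(s-2)$, then* $N^a(t,s,\ell)\ge M+L+P-3L/s-o(M)$.

**Theorem 2.** *Assume* (1).

(a) $N^a(t,s,\ell)\le\max\{sL,\ M+2L\}+o(M)$. *More precisely, one algorithm learns every hypergraph with $v$ active vertices in at most $v\log_2t+M+o(M)$ queries, and in at most $v\log_2t+o(M)$ queries if $v>2\ell$.*

(b) *If $L\le M/(s-2)$, then* $N^a(t,s,\ell)\le\max\{sL,\ M+L+P+O(L/s)\}+o(M)$.

Parts (a) determine $N^a$ within a factor $1+1/s+o(1)$ for every $t$ allowed by (1). In particular, $N^a\sim\max\{sL,M\}$ if also $s\to\infty$. Parts (b) reduce the factor to $1+O(1/s^2)+o(1)$. We count queries only and make no claim about running time.

For fixed $s$, let $\rho_s$ be the supremum of all $\rho$ such that $N^a(t,s,\ell)\le s\ell\log_2t\,(1+o(1))$ uniformly over all $t$ with $M/L\le\rho$, that is, with
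$$\log_2t\ge\frac{\ell^{s-2}}{\rho\,(s-1)^{s-1}} .$$

**Corollary.** *For every $s\ge3$ we have $s-2\le\rho_s\le s-1$. As $s\to\infty$,*
$$\rho_s=s-1-\frac{1+o(1)}{\log_2s}.$$

**Proof.** The first claim follows from parts (a). If $M/L=\rho\in[s-2,s-1]$, then $P/L=\rho\,h^{-1}(1/\rho)\sim1/\log_2s$ as $s\to\infty$. The second claim follows from parts (b) by comparing $\rho+1+P/L+O(1/s)$ with $s$. $\square$

We do not determine $\rho_s$ exactly for an individual $s$.

**Proof of Theorem 1.**

Choosing one vertex from each of $s\ell$ disjoint blocks gives $\lfloor t/(s\ell)\rfloor^{s\ell}$ hypergraphs. Hence $N^a\ge sL-o(M)$, which proves (a) for $L>M$. Now let $L\le M$ and fix an algorithm with at most $N$ queries. We may assume $N\le3M$. Pad every run to length $N$ with the query $V$.

*A random hypergraph.* Let $r=m$ for (a) and $r=m-1$ for (b). Take $r$ disjoint *short* edges of size $k=\lfloor a\rfloor$, and let $X$ be their union. For (b), add a disjoint edge $Y$ of size $\ell$. For (a), let $Y$ be a constant. Each vertex of these edges is drawn independently and uniformly from its own block of $\lfloor t/(2\ell)\rfloor$ vertices. The blocks are disjoint, and their assignment to edges is fixed. Thus
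$$\operatorname{Ent}(X)=(r/m)L-o(M),\qquad\text{and for (b)}\quad \operatorname{Ent}(Y)=L-o(M).$$

*Late queries.* A set of at most $z$ queries *pins* $u\in X$ if $u$ is the only vertex of its block that all of them omit. Let $\tau(u)$ be the least $i$ such that some set of queries among the first $i$ pins $u$, and let $\tau(u)=\infty$ if there is none. Let $Z$ record, for each $u$ with $\tau(u)<\infty$, the indices of one pinning set among the first $\tau(u)$ queries. The record is indexed by blocks, so
$$\operatorname{Ent}(Z)\le\ell z\log_2(N+1)=O(\ell^{11/6}\log\ell)=o(M).$$

Call query $i$ *late* if it omits, from each short edge, a vertex $u$ with $\tau(u)<i$. The variable $Z$ and the first $i-1$ answers determine the first $i$ queries and all $u$ with $\tau(u)<i$. Hence they determine whether query $i$ is late. A late query contains no short edge, so its answer is determined once $Y$ is also given.

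*Every run has at least $M-o(M)$ negative late queries.* A *line* $\lambda$ is a choice of one vertex from each short edge. Let $\mathcal N_\lambda$ be the set of negative queries that contain $X\setminus\lambda$. These queries omit all of $\lambda$, so the sets $\mathcal N_\lambda$ are disjoint. Call query $i$ *special* if $i=\tau(u)$ for some $u$; there are at most $\ell$ such queries. Put $n_\lambda=|\mathcal N_\lambda|$, and let $n'_\lambda$ count the late or special members of $\mathcal N_\lambda$.

Every other member precedes time $\tau(u)$ for some $u\in\lambda$. Assign it to such a $u$, and split the queries assigned to $u$ into groups of at most $z$. No group pins $u$, so each group has a common omitted vertex $u'\ne u$ in the block of $u$. At most $r+n_\lambda/z$ groups are needed in total.

Add these vertices $u'$ to $X\setminus\lambda$. For (b), also add one omitted vertex of $Y$ for each of the remaining $n'_\lambda$ queries. For (a), suppose that $n'_\lambda=0$. The resulting set $\mathbf f$ lies in no negative query, and
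$$|\mathbf f|\le rk+n_\lambda/z+n'_\lambda .$$

Suppose $|\mathbf f|\le\ell$. Then $\mathbf f$ is independent: it misses $\lambda$, and in case (b) it has fewer than $\ell$ vertices in $Y$. Adding $\mathbf f$ as an edge and keeping the minimal edges gives a different member of $\mathcal F(t,s,\ell)$ with the same answers. This is impossible, so $|\mathbf f|\ge\ell+1$.

It follows that every line satisfies $n'_\lambda+n_\lambda/z\ge1$ in case (a), and $n'_\lambda+n_\lambda/z\ge a$ in case (b). There are $k^r\ge a^r(1-m/a)$ lines. Summing over them gives at least $M(1-m/a)-N/z-\ell=M-o(M)$ negative late queries.

*Entropy.* Write $N=N_0+N_-+N_+$, where the terms are the expected numbers of non-late, negative late and positive late queries. We have shown that
$$N_-\ge M-o(M). \tag{2}$$
The answers determine $X$. Apply the chain rule to them, conditioning on $Z$ and $Y$. A late answer contributes nothing and any other answer at most one bit. Therefore
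$$N_0\ge\operatorname{Ent}(X)-o(M). \tag{3}$$
Adding (2) and (3) proves (a).

For (b), put $c_0=-\log_2(1-\pi)$ and $c_1=-\log_2\pi$, so that $c_0\le1\le c_1$. Apply the chain rule again, conditioning on $Z$ only. For late answers use the inequality $h(p)\le(1-p)c_0+pc_1$. This gives
$$N_0+c_0N_-+c_1N_+\ge\operatorname{Ent}(X)+\operatorname{Ent}(Y)-o(M).$$
Add $c_1-c_0$ times (2) and $c_1-1$ times (3), and divide by $c_1$:
$$N\ge M+L-\frac Lm+\frac{L-c_0M}{c_1}-o(M).$$
Since $L=M(\pi c_1+(1-\pi)c_0)$, the last fraction equals $P(1-c_0/c_1)$. Finally, $c_0\le2\pi\le L/M\le1/(s-2)$ and $P\le L/2$, while $\frac1{s-1}+\frac1{2(s-2)}\le\frac3s$. $\square$

The algorithms rest on two lemmas. The first is a form of the vertex search in [1].

**Lemma 1.** *Given a positive set $S$ and a set $A$ of known active vertices, one can find an edge $\mathbf e\subseteq S$ with at most $|\mathbf e\setminus A|(\log_2t+2)+|A|+1$ queries. The vertices of $\mathbf e\setminus A$ are found one at a time. At each moment the search holds a positive subset of $S$ all of whose edges contain the new vertices found so far.*

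**Proof.** Put $U=S\cap A$ and order $W=S\setminus A$. While $U$ is negative, find by binary search the shortest prefix $W'$ of $W$ such that $U\cup W'$ is positive. Move its last vertex $w$ to $U$ and replace $W$ by $W'\setminus\{w\}$. Every edge in the new set $U\cup W$ contains $w$. Once $U$ is positive, go through the vertices of $U\cap A$ and delete each one whose removal leaves $U$ positive. $\square$

Thus all edge searches of a run together cost $\log_2t$ per vertex found, plus $O(s^2\ell)=o(M)$.

Put $x=ae^{1/a-1}$, $y=e^{1/a}$ and $\Lambda=2m\ln(\ell+1)+3$. Then
$$xy^b\ge b+1\ \ (b\ge0),\qquad x^my^\ell=(1+o(1))M,\qquad x^{-2}+y^{-1}\le1,\qquad \Lambda=o(z).$$
Given $m$ disjoint edges, call a set $I$ *scattered* if, for each of these edges, $I$ misses at least $z$ vertices of the other $m-1$.

**Lemma 2.** *Let $G$ have at most $j\le m$ edges, each of size at most $\ell$, and let $b$ be an integer with $0\le b\le\ell$.*

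(i) *$G$ has a $b$-cover of size at most $\Lambda x^jy^b$.*

(ii) *If $G$ consists of $m$ disjoint edges, its scattered independent sets of size at most $\ell$ can be covered by $o(M)$ independent sets.*

**Proof.** First let $G$ consist of disjoint edges $\mathbf e_1,\dots,\mathbf e_j$, where $j\ge1$; the case without edges is trivial. A *transversal* is a choice of one vertex from each edge. For an independent set $I$ with $|I|\le b$, put
$$b_i=|\mathbf e_i\cap I|,\qquad u_i=|\mathbf e_i\setminus I|\ge1,\qquad \mu_i=\min\{b_i,u_i\},\qquad \mu=\max_i\mu_i .$$
A uniformly random transversal misses $I$ with probability at least $x^{-j}y^{-b}\prod_ig_i$, where
$$g_i=\frac{xy^{b_i}u_i}{b_i+u_i}\ge\frac{(b_i+1)u_i}{b_i+u_i}\ge\max\Big\{1,\frac{1+\mu_i}2\Big\}.$$
So $\prod_ig_i\ge\gamma(1+\mu)/2$ with $\gamma=1$.

In case (ii) we may take $\gamma=z/3$. To see this, set aside an index attaining $\mu$. If another index has $u_i>b_i$, then $g_i\ge x/2\ge z/3$. Otherwise the other factors have product at least $1+\sum(u_i-1)/2\ge(z-m)/2\ge z/3$, the sum being over the other indices.

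At most $(\ell+1)^{m(\mu+1)}$ sets $I\cap\bigcup_i\mathbf e_i$ have a given value of $\mu$. Take the complements of $\lfloor\Lambda x^jy^b/\gamma\rfloor$ independent random transversals. They fail to cover all the required sets with probability at most $\sum_{\mu\ge0}e^{-(\mu+1)}<1$. This proves (ii), and (i) for disjoint edges.

For general $G$, use induction on the number of vertices. Let $w$ lie in two edges. To cover the sets avoiding $w$, delete $w$ together with its edges. To cover those containing $w$, if there are any, remove $w$ from the vertex set and from all edges, take a $(b-1)$-cover, and add $w$ to its members. The total size is at most $\Lambda x^jy^b(x^{-2}+y^{-1})$. $\square$

**Proof of Theorem 2(a).**

Given $m$ known edges, let $C=\{c_1,c_2,\dots\}$ be the set of vertices lying in at least two of them. Call $\mathbf e_i\setminus C$ the *private part* of $\mathbf e_i$. Order the edges so that the sizes of these parts satisfy $k_1\le\dots\le k_m$, and put
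$$\sigma=|\mathbf e_1\cup\dots\cup\mathbf e_{m-1}|=|C|+\sum_{i<m}k_i,\qquad \Pi=\prod_{i<m}k_i,\qquad F=\max\{\ell-\sigma,0\}\,\Pi .$$

**Algorithm 1: Finding the edges one after another**

1. While fewer than $m$ edges are known, query the $\ell$-cover of the known edges given by Lemma 2(i). Stop if all answers are negative. Otherwise find a new edge by Lemma 1.

   *At most one edge $\mathbf f$ is now unknown. At the first positive answer in steps 2–4, find it by Lemma 1 and stop.*

2. For each $i$, query a family covering the independent sets of size at most $\ell$ that contain $c_1,\dots,c_{i-1}$ but not $c_i$. Afterwards $\mathbf f\supseteq C$, so stop if a private part is empty.
3. Query the family of Lemma 2(ii) for the private parts. Afterwards $\mathbf f$ is not scattered.
4. Label the $i$-th private part by $0,\dots,k_i-1$. Divide the transversals of the private parts into $k_m$ classes by their label sum modulo $k_m$. Query their complements class by class, for $J=\min\{k_m,\ell-\sigma+z\}$ classes (none if $J\le0$).

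Step 1 spends at most $\sum_{j<m}\Lambda x^jy^\ell=O(\Lambda M/a)=o(M)$ queries on covers. In step 2, deleting $c_i$ removes at least two edges. As in the proof of Lemma 2, the $i$-th family then needs at most $\Lambda x^{m-2}y^{\ell-i+1}$ sets, and the sum over $i$ is again $O(\Lambda M/a)$. Step 3 costs $o(M)$.

Suppose that $\mathbf f$ exists and that $j\ge0$ whole classes in step 4 have been negative. Since $\mathbf f$ is not scattered, it misses fewer than $z$ known vertices outside some private part, say the $i$-th. Fix a missed vertex in each other private part. The missed vertices of the $i$-th part complete this choice to transversals in distinct classes, none of which was wholly negative. Hence $\mathbf f$ misses at most $k_m-j$ vertices of that part. This implies $j<k_m$, and
$$\mathbf f\text{ contains more than }\sigma+j-z\text{ known vertices.} \tag{4}$$
As $|\mathbf f|\le\ell$, we get $j<J$. So the algorithm is correct.

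Each class has $\Pi$ members. If $J>0$, then $\Pi\le((\ell+z)/(m-1))^{m-1}\le3a^{m-1}$, so $z\Pi=o(M)$. Thus step 4 costs at most $F+o(M)$, and only $o(M)$ unless at least $z$ classes are negative. In the latter case $\sigma\le\ell$, and by (4) the edge $\mathbf f$, if present, has at most $\ell-\sigma$ new vertices. Then $v\le\ell+k_m$. Altogether the number of queries is at most
$$v\log_2t+o(M),\quad\text{plus }F\text{ if step 4 is reached and }v\le\ell+k_m. \tag{5}$$
If $F>0$, it is a product of $m$ numbers with sum $\ell-|C|$, so $F\le M$. Since $k_m\le\ell$ and $v\le s\ell$, part (a) follows. $\square$

**Proof of Theorem 2(b).**

By part (a) we may assume $s\ge100$ and $L\ge M/\ell$. Note that $L\le2M/s$.

If positive numbers $w_1,\dots,w_m$ have sum $\ell-|C|$, their product equals $Me^{-|C|/a}\prod_i(w_i/a)e^{1-w_i/a}$. The function $ue^{1-u}$ is at most $1$, and less than $1/2$ for $u\ge3$. Hence
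$$\textstyle\prod_iw_i\ge M/2\quad\Longrightarrow\quad|C|\le a\ \text{ and }\ w_i\le3a\text{ for all }i. \tag{6}$$

Algorithm 1 is wasteful when one edge is long and the others are short. We postpone the long edge and locate its vertices with the same queries that exclude a last edge. Put
$$q=\lfloor(1-6/s)M/\ell\rfloor,\qquad d=\lceil(1-8/s)^{-2}\pi q\rceil .$$
Then
$$q\ell\le M-3L,\qquad d\ell\le P+O(L/s)+\ell. \tag{7}$$
The function $h(\xi)/\sqrt\xi$ increases on $(0,1/5]$, and $d/q\le1/5$. Since $q\ge(1-7/s)M/\ell$, we get $qh(d/q)\ge(1+1/s)\log_2t$. Also $\log_2t\ge M/\ell^2\ge s\log_2(q+1)$. Therefore $\binom qd\ge2^{qh(d/q)}/(q+1)\ge t$, and we can label the vertices by distinct binary words of length $q$ and weight $d$.

**Algorithm 2: Postponing a long edge**

1. Run Algorithm 1. As soon as one of its first $m$ edge searches has found $\lceil8a\rceil$ new vertices, interrupt it. Let $D$ be the set of these vertices and $S_0$ the positive set held by that search.
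2. Find further edges, without interruptions, until $m-1$ edges $\mathbf e_1,\dots,\mathbf e_{m-1}$ are known. In forming the covers, treat $D$ as an edge. If a cover is wholly negative, return to Algorithm 1 with the true known edges.
3. Go through the known active vertices in $S_0$ and delete each one whose removal leaves the set positive. Let $B\supseteq D$ be the remaining known vertices, and $K$ the other vertices of $S_0$. Every edge in $B\cup K$ contains $B$. Define $C,\sigma,\Pi$ from $\mathbf e_1,\dots,\mathbf e_{m-1},B$, with $B$ in the last place, and put $\nu=\ell-\sigma$.
4. If $\nu\Pi<(1-2/s)M$, find an edge in $B\cup K$ by Lemma 1 and return to Algorithm 1. Otherwise run Algorithm 3.

*Runs that avoid Algorithm 3.* Estimate (5) still holds, because no vertex is paid for twice and the additional queries number $o(M)$. There are three cases.

- No interruption occurs. Then $k_m\le8a$, and (5) is at most $\max\{sL,M+L+8L/m\}+o(M)$.
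- We return from step 2. Then all unknown edges contain $D$. If $m$ edges are eventually known, two of them contain $D$, so $F<M/2$ by (6).
- We return from step 4. If $F\ge M/2$, then (6) shows that the new edge has at least $7a$ private vertices and that its private part is the largest. Hence $F=\nu\Pi$.

In the last two cases $F<(1-2/s)M\le M-L$. So (5) is at most $\max\{sL,M+L\}+o(M)$.

*The remaining runs.* Now $\nu\Pi\ge(1-2/s)M$. By (6), $|C|\le a$ and $\nu\le3a$, and the private parts of $\mathbf e_1,\dots,\mathbf e_{m-1}$ have size at most $3a$. A *line* is a transversal of these $m-1$ parts. There are $\Pi$ lines, all disjoint from $B\cup K$.

A *cell of level $i$* is the set of vertices of $K$ whose labels have a given prefix of length $i$. The next symbol splits a cell $R$ into halves $R^0$ and $R^1$. We maintain a family $\mathcal K$ of cells of one level such that $B\cup\bigcup\mathcal K$ is positive and each edge in this set meets every cell of $\mathcal K$. In particular, $|\mathcal K|\le\ell$. Initially $\mathcal K=\{K\}$, or $\mathcal K=\varnothing$ if $B$ is positive.

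**Algorithm 3: Locating the long edge while excluding a last one**

1. Repeat the following round $q$ times.
   - Take $\lceil\ell/\nu\rceil$ unused lines. Assign each cell of $\mathcal K$ to one of them, at most $\nu$ cells per line.
   - For each cell $R$ with line $\lambda$, ask the *line query* $V\setminus(\lambda\cup R^0)$. Select $R^0$ if it is negative and $R^1$ otherwise.
   - Query the union of $B$ and the selected halves. If it is positive, these halves form the new $\mathcal K$. If not, start from all halves and discard, one at a time, each half whose removal leaves the union with $B$ positive. The rest form the new $\mathcal K$.
   - If some $R^0$ is retained although its line query was positive, apply Lemma 1 to that query and to $B\cup\bigcup\mathcal K$, and stop.
2. The cells are now singletons, so $\mathbf g=B\cup\bigcup\mathcal K$ is an edge. Perform steps 2 and 3 of Algorithm 1 for $\mathbf e_1,\dots,\mathbf e_{m-1},\mathbf g$.
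3. For each line $\lambda$, ask further line queries $V\setminus(\lambda\cup\{w\})$ with distinct $w\in D\setminus C$, until $\lambda$ has $\nu+z$ negative line queries in all. At the first positive answer, apply Lemma 1 and stop.

There are enough lines for step 1, since $q\lceil\ell/\nu\rceil\le q\ell(1+3/m)/\nu\le(1-2/s)M/\nu\le\Pi$. Both ways of updating $\mathcal K$ preserve its defining property and retain at least one half of every cell.

Suppose the algorithm stops in step 1. The positive line query contains an edge avoiding $\lambda\cup R^0$, while every edge in $B\cup\bigcup\mathcal K$ avoids $\lambda$ and meets $R^0$. Hence two distinct new edges are found, and all $s$ edges are known.

In any other round, every selected half is retained. Indeed, a negative line query shows that every edge in $B\cup K$ meets $R^0$, and after a positive one only $R^1$ is retained. So whenever the union of $B$ and the selected halves is negative, $|\mathcal K|$ increases. This happens at most $\ell$ times. The updates therefore cost at most $q+2\ell(\ell+1)=o(M)$ queries.

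Now suppose that a last edge $\mathbf f$ survives step 2. It contains $C$ and misses fewer than $z$ known vertices outside one private part. This must be the private part of $\mathbf g$, since otherwise
$$|\mathbf f|>\sigma+7a-3a-z\ge\ell+a-z>\ell .$$
Thus $\mathbf f$ has fewer than $\nu+z$ vertices outside $\mathbf e_1\cup\dots\cup\mathbf e_{m-1}$. It also avoids some line $\lambda$. The sets $R^0$ and $\{w\}$ used with $\lambda$ are pairwise disjoint and lie outside that union, so $\mathbf f$ cannot meet $\nu+z$ of them. As $|D\setminus C|\ge7a\ge\nu+z$, step 3 can be carried out and finds $\mathbf f$.

It remains to count. Before Algorithm 3 we spend at most $(\sigma+8a+1)\log_2t+o(M)$ queries.

If the run stops in step 1 or 2, we add at most $q\ell$ line queries and $2L+o(M)$ other queries. By (7), the total is at most $M+O(L/s)+o(M)$.

Otherwise there are at most $(\nu+z)\Pi\le M+o(M)$ negative line queries. A positive line query for a cell $R$ in round $i$ can be charged to a vertex of $\mathbf g\cap R^1$, whose label has a one in position $i$. No pair of a vertex and a position is charged twice. Including step 3, there are therefore at most $d\ell+1$ positive line queries. Finding $\mathbf f$ costs at most $(\nu+z)\log_2t+o(M)$. Since $\sigma+\nu=\ell$, (7) bounds the total by
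$$M+L+P+O(L/s)+o(M).\qquad\square$$
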